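# Margin-Based Meta Learning from Short Tasks: A Near-Quadratic Lower Bound and a Two-Example Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Episodic meta learning tries to compensate for small tasks by using many of them. We study how far this can go when an unknown feature embedding, of any dimension, separates every task with margin $\rho$. Our main result is that, for every $\delta>0$, training tasks with fewer than $\rho^{-2+\delta}$ examples can leave **every** learner with an error that does not vanish as $\rho\to0$, however many tasks it sees. With a suitable constant number of classes, this error exceeds $1-\delta$. For $n$ tasks of $m$ examples and $2^v$ candidate embeddings, we also prove upper and lower bounds of the common form $(J/m)(v/n)^{1/J}$, where $J$ has order $\rho^{-2}$ and $\rho^{-2+\delta}$ respectively. Finally, we locate the cause of the obstruction. If all tasks share an unknown input distribution, then **two** examples per task suffice, with polynomially many tasks and polynomially many examples of the new task.

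## 1 Introduction

A few-shot classifier is usually trained on many small classification tasks. A *meta-learner* extracts a deep feature embedding from them, and a *base-learner* fits a classifier on top of that embedding for each new task. The method relies on the hope that the number of tasks can make up for their size.

Guan et al. (2020) support this hope with dimension-free, margin-based transfer bounds. They conclude that the number of examples required per task decreases as tasks are added, and they ask whether tighter bounds exist. An upper bound cannot say how small the tasks may really be. Lower bounds based on counting dimensions (Aliakbarpour et al. 2024) do not answer the question either, because a margin makes very small samples informative. Indeed, if $y\langle w,\varphi(x)\rangle\ge\rho$ for a unit vector $w$, then two independent examples already satisfy
$$\mathbb E\big[yy'\langle\varphi(x),\varphi(x')\rangle\big]=\|\mathbb E\,y\varphi(x)\|^2\ge\rho^2 .$$
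One might therefore expect that a few examples per task, combined with boosting and enough tasks, reach any fixed accuracy.

We examine this question in Baxter's (2000) model, where tasks are drawn independently from an environment. We assume that some candidate embedding separates all tasks with margin $\rho$. The expectation above turns out to be right when tasks share their input distribution, and almost maximally wrong when they do not.

We make three contributions.

**(1)** We prove a lower bound for all learners at constant error (Theorem 1). It rests on exponentially many separable environments whose samples of size $\rho^{-2+\delta}$ have *exactly the same law*, although they disagree on a constant fraction of the labels (Theorem 2). No choice of loss, architecture or fine-tuning procedure avoids it.

**(2)** We determine the exchange rate between tasks and examples, up to replacing $\rho^{-2}$ by $\rho^{-2+\delta}$ (Theorems 1 and 3). Unless the number of tasks is exponential in $\rho^{-2+\delta}$, each training task must be almost large enough to be learned alone with the correct embedding given.

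**(3)** We show that two examples per task suffice when the input distribution is shared (Theorem 4). The meta-learner only predicts whether two inputs have the same label. The base-learner fits a small network on the resulting frozen features.

Section 2 fixes notation and Section 3 states the results. Section 4 compares them with earlier work, and Section 5 concludes. All proofs are in the supplementary material.

## 2 Preliminary

### Learning Setup

**Tasks and Samples.** Let $\mathcal X$ be a countable input space and $\mathcal Y$ a set of $k\ge2$ labels. A task is a probability measure $\mu$ on $\mathcal X\times\mathcal Y$. An $m$-sample is a draw from $\mu^m$.

**Environments.** An environment $\mathcal E$ is a probability measure on tasks. We write $\mathcal E^{(m)}=\int\mu^m\,d\mathcal E(\mu)$ for the law of an $m$-sample from a random task. The training data are $n$ independent draws from $\mathcal E^{(m)}$.

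**Algorithms.** A *learner* is any randomized map that receives the training data and an $m'$-sample from a new task, and returns a classifier. It knows a class $\mathcal D$ of at most $2^v$ embeddings, each mapping $\mathcal X$ into the unit ball of a separable Hilbert space $\mathcal H$. An example is a deep network whose weights occupy $v$ bits. The learner need not output a member of $\mathcal D$. The regime of interest is $v\gg m'$, in which the new task is too small to identify the embedding.

### Margin and Transfer Risk

A *head* is a linear map $W:\mathcal H\to\mathbb R^k$ with rows $w_y$. Its margin at $(x,y)$ is
$$\langle w_y,\varphi(x)\rangle-\max_{y'\ne y}\langle w_{y'},\varphi(x)\rangle .$$
Let $0<\rho\le1$. A task or sample is *$\rho$-separable by $\varphi$* if some head with $\|W\|_F\le1$ has margin at least $\rho$ on its support. An environment is $\rho$-separable by $\varphi$ if almost all its tasks are.

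The *transfer risk* $R_{\mathcal E}(\mathcal A)$ of a learner $\mathcal A$ is its probability of misclassifying a fresh example of the new task, averaged over all randomness. For fixed $\rho,k,v,m'$, the minimax risk is
$$R^*(n,m)=\sup_{\mathcal X,\mathcal D}\ \inf_{\mathcal A}\ \sup_{\mathcal E}R_{\mathcal E}(\mathcal A),$$
where $\mathcal E$ ranges over environments that are $\rho$-separable by some $\varphi\in\mathcal D$.

### The Perceptron

The multiclass perceptron starts at $W_0=0$. An example $(x,y)$ of nonpositive margin is a *mistake*. On a mistake it adds $(e_y-e_{y'})\otimes\varphi(x)$, where $y'$ is a highest-scoring wrong label.

After $j$ mistakes on data separated by $W^\star$, we have $j\rho\le\langle W^\star,W_j\rangle\le\|W_j\|_F\le\sqrt{2j}$ (Novikoff 1962). So the number of mistakes on $\rho$-separable data is less than
$$J=\lfloor2/\rho^2\rfloor+1 .$$

## 3 Theoretical Results

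We begin with the main result.

**Theorem 1 (Margin-Based Lower Bound for All Learners).** *For every $\delta\in(0,1)$ there are $c_\delta,\rho_\delta>0$ with the following property. Let $\rho\le\rho_\delta$ and $J_\delta=\lceil\rho^{-2+\delta}\rceil$. Let $k\ge2$ and $m'\ge1$ be arbitrary, and let $v\ge m'\rho^{-32}$.*

1. *If $m<J_\delta$, then $R^*(n,m)\ge c_\delta$ for every $n$.*
2. *For all $n,m\ge1$,*
$$R^*(n,m)\ \ge\ c_\delta\min\Big\{1,\ \frac{J_\delta}{m}\Big(\frac vn\Big)^{1/J_\delta}\Big\}.$$

The constant $c_\delta$ does not depend on $\rho,k,v,n,m$ or $m'$. Part 1 holds even if the learner is given $\mathcal E^{(m)}$ exactly.

### Indistinguishable Environments

Theorem 1 follows from the next construction, which is our main technical contribution.

**Theorem 2 (Indistinguishable Environments).** *Fix an integer $\ell\ge1$, and let $\lambda$ be an integer that is large enough in terms of $\ell$. Put $M=\lambda^\ell$ and $\pi_\ell=2^{-16\ell(16\ell+1)}$, and suppose $\rho^{-2}\ge\lambda^{\ell+9}$. Let $\Omega$ be a set whose size is a positive multiple of $M^{16}$. On the inputs $\Omega\cup\{\star_+,\star_-\}$ there are embeddings $\varphi_\theta$ and environments $\mathcal E_\theta$, indexed by $\theta\in\{\pm1\}^\Omega$ and using only two labels $\pm1$, such that:*

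* *(a) $\mathcal E_\theta$ is $\rho$-separable by $\varphi_\theta$.*
* *(b) $\mathcal E_\theta^{(M)}$ does not depend on $\theta$.*
* *(c) A task from $\mathcal E_\theta$ puts mass $2^{-\ell}/(4|\Omega|)$ on $(\omega,\theta(\omega))$ for every $\omega$ in a random set $O\subseteq\Omega$. The law of $O$ does not depend on $\theta$, and $\mathbb E|O|\ge\pi_\ell|\Omega|/3$.*

The proof hides the labels $\theta$ behind decoy examples. A sparse random table decides which inputs are decoys and supplies their labels with a large margin. The decoys are weighted so as to cancel the dependence on $\theta$.

One such mask is not enough, because the decoy labels leak the table. We therefore mask the decoys in turn, $\ell$ times in all. The expectation of any statistic of an $M$-sample is a polynomial of degree at most $M$ in the task. Each mask divides the effective degree of such a polynomial by $\lambda$, but costs only a logarithmic factor in the margin. After $\ell$ masks almost no dependence on $\theta$ remains. A duality argument removes the rest exactly, by adding rare tasks that every $\varphi_\theta$ separates.

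With more classes the failure becomes almost total. Moreover, more ways cannot replace shots.

**Corollary 1.** *Fix $\delta\in(0,1)$.*

* *(a) There is a $k$ such that, for all small $\rho$, every $m'$ and all large $v$, we have $R^*(n,m)\ge1-\delta$ for all $n$ and all $m\le\rho^{-2+\delta}$.*
* *(b) Normalize heads by $\max_y\|w_y\|\le1$, and let each training episode contain exactly $s$ examples of each of $k$ classes. Suppose $\rho\le\rho_\delta$ and $2s<J_\delta$. Then for every even $k$ and every $m'$ there is a finite class $\mathcal D$ on which every learner has worst-case risk at least $c_\delta$, for any number of episodes.*

### A Matching Transfer Bound

Consider the following base-learner. Run the perceptron on the first $\lceil m'/2\rceil$ examples. Among those of $W_0,\dots,W_{J-1}$ that are reached, return one with the fewest mistakes on the remaining examples.

**Theorem 3 (Margin-Based Transfer Bound).** *Let $m\ge J$ and $m'\ge2$. For any environment and embedding $\varphi$, let $p(\varphi)$ be the probability that a draw from $\mathcal E^{(m)}$ is not $\rho$-separable by $\varphi$. The base-learner above, run with $\varphi$, has transfer risk at most*
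$$\frac{8J}{m}\,p(\varphi)^{1/J}+4p(\varphi)+\frac{7J}{m'} .$$
*Consequently, for $v\ge4$,*
$$R^*(n,m)\le\frac{8J}{m}\Big(\frac vn\Big)^{1/J}+\frac{4v}{n}+\frac{7J}{m'} .$$

When $n\ge v(m/J)^2$ and $m'\ge m(n/v)^{1/J}$, the last bound is at most $19(J/m)(v/n)^{1/J}$. This is the expression of Theorem 1, with $J$ in place of $J_\delta$.

### Two Examples per Task under a Shared Input Distribution

**Theorem 4 (Two-Example Transfer Bound).** *For every $\mathcal D$ and all $\rho,\epsilon\in(0,1)$ there is a learner that uses*
$$m=2,\qquad n=\tilde O\big((v+\rho^{-2})(\rho\epsilon)^{-12}\big),\qquad m'=\tilde O\big(k^3\rho^{-6}\epsilon^{-8}\big)$$
*and has the following guarantee. If $\mathcal E$ is $\rho$-separable by a member of $\mathcal D$ and all its tasks have the same, unknown, input distribution, then the transfer risk is at most $\epsilon$. Here $\tilde O$ hides logarithms of $k$, $1/\rho$ and $1/\epsilon$ only.*

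The point is that $m'$ does not depend on $v$, which Theorem 1 forbids in general. The proof exchanges the roles of tasks and inputs. It reconstructs an embedding of each input by running a perceptron *across tasks*, and shows that pair statistics provide all that this perceptron needs.

### From Theory to Episodic Training

Suppose $n\le v\,2^{J_\delta}$. By Theorem 1, a worst-case risk of $\epsilon<c_\delta$ then requires $m\ge c_\delta J_\delta/(2\epsilon)$. This is within a factor $O_\delta(\rho^{-\delta})$ of the $O(1/(\rho^2\epsilon))$ examples that suffice for a single task when the embedding is known. The statement covers cross-entropy training, multi-margin training and methods that fine-tune the embedding.

A mild change of inputs is enough to cause the obstruction. In the environments of Theorem 1, all but a $\rho$-fraction of the tasks have input density at most $5/4$ with respect to one fixed distribution.

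## 4 Related Work

Our starting point is the work of Guan et al. (2020). Their bound has a complexity term of order $(k\sqrt v/\rho)(m^{-1/2}+n^{-1/2})$, where their $v$ is the VC-dimension of the score class. Pentina and Ben-David (2015) and Maurer, Pontil and Romera-Paredes (2016) give dimension-free bounds whose within-task term is of order $1/(\rho\sqrt m)$, up to logarithms. These are upper bounds, and unlike our minimax results they also cover noisy environments. Below we discuss the two closest lines of work and the origin of our techniques.

**Meta Learning with Bounded Task Size.** Aliakbarpour et al. (2024) show that halfspaces over a linear representation of dimension $r$ can be metalearned from $r+2$ examples per task, with a number of tasks exponential in $r$. They explain that $r+1$ examples are uninformative unless one adds an assumption such as a large margin. Alon et al. (2024) characterize the task size needed by the worst empirical risk minimizer through a dual Helly number.

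Theorem 3 adapts the non-realizability certificates of these works, with perceptron mistakes as the certificate. Theorem 1 does not follow from that approach. The absence of small certificates defeats empirical risk minimization, but it does not rule out other learners, as Theorem 4 shows. To our knowledge, no earlier result gives a near-quadratic lower bound in $1/\rho$ for arbitrary learners, at constant error, with unlimited tasks.

**Shared Input Distributions.** Yang, Hanneke and Carbonell (2011) identify a prior over a VC class from as many examples per task as the VC-dimension. Learning a kernel from same-label pairs is familiar (Kumar et al. 2012), and so is the spectral analysis of pair objectives (HaoChen et al. 2021). Theorem 4 shows that pairs suffice for arbitrary accuracy on new tasks under a margin assumption alone. Its decoding step is a transposed form of the reconstruction of a halfspace from its Chow parameters (De et al. 2014).

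**Polynomial Methods.** The duality between indistinguishable distributions and polynomial approximation is standard (Bogdanov et al. 2016; Wu and Yang 2019). Repeated degree amplification is inspired by Bun and Thaler (2017) and Sherstov (2022). Lemma 1 is a direct-product form of the symmetrization argument for OR, in the spirit of Nisan and Szegedy (1994) and Klauck, Špalek and de Wolf (2007). Reading tables through an expander goes back to Siegel (2004). The new ingredient is a mask that can be iterated while every task remains a probability distribution with a large margin.

## 5 Conclusion and Future Work

Margin-based meta learning needs nearly $\rho^{-2}$ examples per task in the worst case, even for constant accuracy. Two examples are enough once the input distribution is shared.

Three questions remain. **(i)** Our constant $c_\delta=2^{-O(1/\delta^2)}$ is very small, and the result is asymptotic in $\rho$. We do not know whether an absolute constant is possible with two classes. **(ii)** The learner of Theorem 4 is not computationally efficient and uses a nonlinear head. It is open whether a linear head suffices. **(iii)** It would be useful to find conditions weaker than a shared input distribution under which short tasks suffice.

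## References

Aliakbarpour, M.; Bairaktari, K.; Brown, G.; Smith, A.; Srebro, N.; Ullman, J. 2024. Metalearning with very few samples per task. *COLT*.

Alon, Y.; Hanneke, S.; Moran, S.; Shalit, U. 2024. On the ERM principle in meta-learning. arXiv:2411.17898.

Baxter, J. 2000. A model of inductive bias learning. *JAIR*.

Bogdanov, A.; Ishai, Y.; Viola, E.; Williamson, C. 2016. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*.

Bun, M.; Thaler, J. 2017. A nearly optimal lower bound on the approximate degree of AC⁰. *FOCS*.

De, A.; Diakonikolas, I.; Feldman, V.; Servedio, R. 2014. Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces. *JACM*.

Guan, J.; Lu, Z.; Xiang, T.; Hospedales, T. 2020. Margin-based transfer bounds for meta learning with deep feature embedding. arXiv:2012.01602.

HaoChen, J.; Wei, C.; Gaidon, A.; Ma, T. 2021. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*.

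Klauck, H.; Špalek, R.; de Wolf, R. 2007. Quantum and classical strong direct product theorems and optimal time-space tradeoffs. *SIAM J. Comput.*

Kumar, A.; Niculescu-Mizil, A.; Kavukcuoglu, K.; Daumé III, H. 2012. A binary classification framework for two-stage multiple kernel learning. *ICML*.

Maurer, A.; Pontil, M.; Romera-Paredes, B. 2016. The benefit of multitask representation learning. *JMLR*.

Nisan, N.; Szegedy, M. 1994. On the degree of Boolean functions as real polynomials. *Computational Complexity*.

Novikoff, A. 1962. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*.

Pentina, A.; Ben-David, S. 2015. Multi-task and lifelong learning of kernels. *ALT*.

Sherstov, A. 2022. The approximate degree of DNF and CNF formulas. *STOC*.

Siegel, A. 2004. On universal classes of extremely random constant-time hash functions. *SIAM J. Comput.*

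Wu, Y.; Yang, P. 2019. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*.

Yang, L.; Hanneke, S.; Carbonell, J. 2011. Identifiability of priors from bounded sample sizes with applications to transfer learning. *COLT*.

---

# SUPPLEMENTARY MATERIAL

Section A collects tools. Section B proves Theorem 2, and Section C deduces Theorem 1 and Corollary 1. Sections D and E prove Theorems 3 and 4.

## A Auxiliary Results

We use three classical inequalities. In the first two, $g$ is a polynomial of degree at most $j$.

* **Markov.** If $|g|\le1$ on an interval of length $L$, then $|g'|\le2j^2/L$ on that interval.
* **Bernstein.** If $|g|\le1$ on $[0,1]$, then $|g(z)|\le(\sqrt{|z|}+\sqrt{1+|z|})^{2j}\le e^{2j\sqrt{|z|}}$ for all $z\in\mathbb C$.
* **Chernoff.** A sum $Y$ of independent indicators satisfies $\Pr[Y\ge a]\le2^{-a}$ whenever $a\ge6\,\mathbb EY$.

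**Lemma 1.** *Consider $b$ disjoint groups of $r$ independent Bernoulli$(p)$ bits, where $(1-p)^r=1/2$. Let $\sigma_i=1$ if group $i$ is all zero, and $\sigma_i=-1$ otherwise. If $R$ is a polynomial in the bits of degree at most $\kappa b$, and $p\kappa^2\le1$, then*
$$\Big|\mathbb E\Big[R\prod_{i=1}^b\sigma_i\Big]\Big|\le(2e^2p\kappa^2)^b\max|R| .$$

*Proof.* We may take $R$ multilinear. Let $E_{i,z}$ average group $i$ over Bernoulli$(z)$ bits. The all-zero pattern has probability $1/2$, so multiplying by $\sigma_i$ and averaging over group $i$ is the operator $E_{i,0}-E_{i,p}$. The expectation therefore equals $g(p)$, where
$$g(z)=\prod_i(E_{i,0}-E_{i,z})R .$$
A monomial of $R$ that misses some group contributes zero. Any other monomial, of degree $j\ge b$, contributes a multiple of $z^j$. So $g$ has degree at most $\kappa b$ and is divisible by $z^b$. Also $|g|\le2^b\max|R|$ on $[0,1]$.

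Bernstein's inequality gives $|g|\le(2e^2)^b\max|R|$ on the circle $|z|=\kappa^{-2}$. Apply the maximum principle to $g(z)/z^b$. ∎

**Lemma 2.** *Let $\mathcal U\subset\mathbb R^Z$ be compact, with $Z$ finite, and put $\|P\|_{\mathcal U}=\max_{\mathcal U}|P|$. Suppose that measures $H_\theta$ satisfy, for all polynomials $P$ of degree at most $M$,*
$$\int P\,dH_\theta=\Delta_0(P)+\sum_{i\ge1}a_i(\theta)\Delta_i(P).$$
*Here the sum is finite, $a_i(\theta)\in[0,1]$, and the $\Delta_i$ are linear functionals not depending on $\theta$, with $|\Delta_i(P)|\le\epsilon_i\|P\|_{\mathcal U}$ for $i\ge1$. Then there are measures $0\le F_\theta\le\bar F$ on $\mathcal U$, with $\bar F(\mathcal U)\le2\sum_i\epsilon_i$, such that $\int P\,d(H_\theta+F_\theta)$ does not depend on $\theta$ for any such $P$.*

*Proof.* By the Hahn–Banach and Riesz theorems, $\Delta_i(P)=\int P\,dG_i$ for a signed measure $G_i$ on $\mathcal U$ of total variation at most $\epsilon_i$. Take $F_\theta=\sum_i(|G_i|-a_i(\theta)G_i)$ and $\bar F=2\sum_i|G_i|$. ∎

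**Lemma 3.** *Let $\theta$ be uniform on $\{\pm1\}^\Omega$, and let $Y$ be an observation.*

* *(a) If one measure of total mass $L$ dominates the conditional law of $Y$ for every $\theta$, then $I(\theta;Y)\le\ln L$.*
* *(b) On any fixed $O\subseteq\Omega$, every guess of $\theta$ from $Y$ makes at least $|O|/4-I(\theta;Y)/2$ errors in expectation.*

*Proof.* For (a), mutual information is at most the average divergence to any fixed law. Use the normalized dominating measure.

For (b), put $I_\omega=I(\theta(\omega);Y)$. The inequalities of Fano and Pinsker show that the error probability at $\omega$ is at least $\frac12-\sqrt{I_\omega/2}\ge\frac14-I_\omega/2$. The bits are independent, so $\sum_\omega I_\omega\le I(\theta;Y)$. ∎

## B Indistinguishable Environments

Throughout this section $\ell$ is fixed and $\lambda$ is large in terms of $\ell$. We set
$$M=\lambda^\ell,\quad N=M^{16},\quad\gamma=16\ell+1,\quad t=8\gamma,\quad r=\lambda^3,$$
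$$d=tMr^2\lambda^2,\quad\Lambda=\lceil40\log_2N\rceil,\quad B_j=(3\Lambda)^j,\quad\Gamma=8M^3 .$$

### B.1 Cells, Profiles and Masks

Let $X$ be a set of $N$ *cells* and $V$ a set of $d$ *vertices*. Each cell $x$ will own a set $V(x)$ of $tr$ vertices. For $S\subseteq X$, write $V(S)=\bigcup_{x\in S}V(x)$ and $\operatorname{exc}(S)=tr|S|-|V(S)|$.

**Lemma 4.** *The sets $V(x)$ can be chosen so that $\operatorname{exc}(S)\le\gamma|S|$ whenever $|S|\le4M$.*

*Proof.* Split $V$ into $tr$ parts of size $Mr\lambda^2$. Let each cell choose a uniform vertex in each part, independently. For a set of $j\le4M$ cells, the excess counts the choices that repeat an earlier choice. Each choice does so with conditional probability at most $4/(r\lambda^2)$. So the excess reaches $\gamma j$ with probability at most
$$\binom{trj}{\gamma j}\Big(\frac4{r\lambda^2}\Big)^{\gamma j}\le\Big(\frac{32e}{\lambda^2}\Big)^{\gamma j}\le\lambda^{-\gamma j}.$$
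Finally, $\sum_{j\ge1}N^j\lambda^{-\gamma j}=\sum_{j\ge1}\lambda^{-j}<1$. ∎

Fix such a choice, and split each $V(x)$ into $t$ *groups* of $r$ vertices. The excess is the sum, over covered vertices, of their multiplicity minus one. Hence, for disjoint $S,S'$,
$$\sum_{x\in S'}|V(x)\cap V(S)|\le\operatorname{exc}(S\cup S').\tag{1}$$

For $f:X\to\mathbb R$, let $\|f\|_*$ be the least Euclidean norm of a pair $(w,w')\in\mathbb R^V\times\mathbb R^X$ such that
$$f(x)=r^{-1/2}\sum_{h\in V(x)}w_h+w'_x\qquad\text{for all }x.$$
Define the norm $\|f\|_\circ=\max\{\|f\|_\infty,\|f\|_*/\sqrt d\}$.

A *profile* is a map $\nu:X\times\{\pm1\}\to[0,1]$ with $\nu(x,1)+\nu(x,-1)\le1$. For $B\ge1$, let $\mathcal C(B)$ be the set of profiles that have a *score* $f$, meaning that $\|f\|_\circ\le B$ and $yf(x)\ge1$ whenever $\nu(x,y)>0$.

A cell is *pure* if its two values are $(0,0)$, $(1,0)$ or $(0,1)$. Resetting a score to $\pm1$ on at most $M$ cells increases $\|f\|_*$ by at most $(B+1)\sqrt M\le B\sqrt d$. This proves:

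**(F1)** If at most $M$ cells of a profile in $\mathcal C(B)$ are given arbitrary pure values, the result lies in $\mathcal C(2B)$.

A *table* is a pair $T=(T^{+1},T^{-1})$ of subsets of $V$. In a random table, each vertex belongs to each subset independently with probability $p=1-2^{-1/r}\le1/r$. Let $o_y(x)=\mathbf 1[T^y\cap V(x)=\emptyset]$. Let $\sigma$ equal $1$ on the empty set and $-1$ on other sets. Define
$$\beta_T(x,y)=\tfrac12o_{-y}(x)\big(1-o_y(x)\big),\qquad\chi_T(x,y)=\tfrac12o_{-y}(x)\prod_{G\text{ group of }x}\sigma(T^y\cap G).$$
The *mask* is the map $\mathsf M_T\nu=\beta_T+\chi_T\nu$, with the product taken pointwise. It sends profiles to profiles, as the three cases show:

* If $V(x)$ meets neither subset, both values at $x$ are halved.
* If $V(x)$ meets only $T^y$, label $y$ receives $\frac12\pm\frac12\nu(x,y)$ and label $-y$ receives $0$.
* If $V(x)$ meets both subsets, both values become $0$.

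Call $T$ *tame* if there is an $f_T$ with $\|f_T\|_\circ\le\Lambda$ such that $f_T(x)=0$ in the first case and $yf_T(x)\ge1$ in the second. Using the scores $f_T$ and $2Bf_T+f$, we obtain:

**(F2)** If $T$ is tame, then $\beta_T\in\mathcal C(\Lambda)$ and $\mathsf M_T\,\mathcal C(B)\subseteq\mathcal C(3\Lambda B)$.

**Lemma 5.** *For every $S\subseteq X$ with $|S|\le2M$, there is an event that depends only on $T$ outside $V(S)$, has probability at least $1-N^{-10M}$, and implies that $T$ is tame.*

*Proof.* Let $T_0=(T^{+1}\cup T^{-1})\setminus V(S)$. Call a cell *heavy* if it has at least $\Lambda/2$ vertices in $T_0$. The event is that $|T_0|\le12d/r$ and fewer than $M$ cells are heavy.

If $M$ given cells are heavy, then by Lemma 4 their union contains at least $(\Lambda/2-\gamma)M\ge\Lambda M/3$ vertices of $T_0$. The expected number is at most $2tM$. By Chernoff's bound, the event fails with probability at most
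$$2^{-12d/r}+N^M2^{-\Lambda M/3}\le N^{-10M}.$$

Assume the event holds. Call a cell *exceptional* if it is heavy, lies in $S$, or has more than $2\gamma$ vertices in $V(S)$. By (1) and Lemma 4, fewer than $2M$ cells outside $S$ have the last property. So at most $5M$ cells are exceptional.

Let $f_T(x)=|T^{+1}\cap V(x)|-|T^{-1}\cap V(x)|$, but on exceptional cells replace this value by its sign in $\{-1,0,1\}$. The sign conditions hold, and $\|f_T\|_\infty\le\Lambda/2+2\gamma\le\Lambda$. Represent $f_T$ by $w=\sqrt r(\mathbf 1_{T^{+1}}-\mathbf 1_{T^{-1}})$ and a correction $w'$ on the exceptional cells. Then
$$\|w\|^2\le r(12d/r+2Mtr)\le14d,\qquad\|w'\|^2\le5M(tr)^2\le d .$$
Hence $\|f_T\|_*\le\Lambda\sqrt d$. ∎

### B.2 Masks Reduce the Degree

A *signed set* is a set of pairs $(x,y)$ with distinct cells. We use the same letter for its set of cells. There are at most $(2N)^j$ signed sets of size $j$.

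A *cell polynomial* has the form $P(\nu)=\sum_S\hat P(S)\nu^S$, where $S$ ranges over signed sets and $\nu^S=\prod_{(x,y)\in S}\nu(x,y)$. The mixed derivative $\partial_SP$ does not involve the cells of $S$. Its value at $\nu$ is an alternating sum of $2^{|S|}$ values of $P$, at profiles obtained from $\nu$ by making those cells pure.

Every pure profile supported on at most $M$ cells lies in $\mathcal C(1)$. So if $\deg P\le M$ and $|P|\le1$ on $\mathcal C(1)$, then $|\hat P(S)|\le2^{|S|}$. On *all* profiles we then have
$$|P|,\ |\partial_SP|\ \le\ \sum_{j\le M}(4N)^j\le N^{2M}.\tag{2}$$

In the next two lemmas, $A\subseteq X$ is fixed and $a$ is an integer with $\max\{|A|,1\}\le a\le M$. Polynomials involve only cells outside $A$. Expectations are conditional on arbitrary fixed values of the tables on $V(A)$.

**Lemma 6 (One Mask).** *Let $a\le q\le M$ and $B\ge1$. Let $P$ be a cell polynomial of degree at most $q$ with $|P|\le1$ on $\mathcal C(3\Lambda B)$. Put $Q(\nu)=\mathbb E_TP(\mathsf M_T\nu)$. Then $|Q|\le3/2$ on $\mathcal C(B)$, and*
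$$|\hat Q(S)|\le N^{-3|S|}\qquad\text{whenever }|S|\ge\max\{q/\lambda,a\}.$$

*Proof.* Lemma 5 applied to $A$, together with (F2) and (2), gives $|Q|\le1+N^{-8M}$ on $\mathcal C(B)$.

For the coefficients, put $j=|S|$. We may assume that $j\le q$ and that $S$ avoids $A$, since otherwise $\hat Q(S)=0$. Taylor's formula gives
$$\hat Q(S)=\mathbb E_T\big[\chi_T^S\,(\partial_SP)(\beta_T)\big].$$

*Choice of free bits.* Call a group of a cell of $S$ *private* if no other cell of $S\cup A$ uses any of its vertices. We have $|S\cup A|\le2j$. At most $2\operatorname{exc}(S\cup A)\le4\gamma j$ cell–vertex incidences involve a shared vertex. So at least $tj-4\gamma j=4\gamma j$ groups are private. Select $b=4\gamma j$ of them.

For each selected group, belonging to $(x,y)\in S$, call the bits of $T^y$ on that group *free*. Condition on all other bits. Then $\chi_T^S$ is a constant of modulus at most $2^{-j}$, multiplied by the $b$ signs $\sigma$ of the selected groups. Regard $R=(\partial_SP)(\beta_T)$ as a function of the free bits.

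*Degree of $R$.* Each monomial of $\partial_SP$ involves a set $S'$ of cells disjoint from $S$, with $|S\cup S'|\le q$. By (1) and Lemma 4, it depends on at most $\gamma q$ free bits. So $\deg R\le\gamma q\le\gamma\lambda j=(\lambda/4)b$.

*Size of $R$.* The event of Lemma 5 for $S\cup A$ is decided by the conditioned bits. On this event, $T$ is tame for every value of the free bits. Then (F2) and (F1) give $\max|R|\le2^j$.

On that event, apply Lemma 1 with $\kappa=\lambda/4$, noting that $2e^2p\kappa^2\le1/\lambda$. Off the event, use (2). Since $\lambda^\gamma\ge N$,
$$|\hat Q(S)|\le\lambda^{-4\gamma j}+N^{-8M}\le N^{-3j}.\qquad∎$$

Let $\mathbf T=(T_1,\dots,T_\ell)$ be independent tables. Write their composed mask as
$$\mathsf M_{T_1}\cdots\mathsf M_{T_\ell}\nu=\beta_{\mathbf T}+\chi_{\mathbf T}\nu .$$

**Lemma 7 (All Masks).** *Let $P$ be a cell polynomial of degree at most $M$ with $|P|\le1$ on $\mathcal C(B_\ell)$. Then every coefficient of degree $a$ of $\nu\mapsto\mathbb E_{\mathbf T}P(\beta_{\mathbf T}+\chi_{\mathbf T}\nu)$ has modulus at most $N^{-a}$.*

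*Proof.* Put $\|P\|_N=\sum_S|\hat P(S)|N^{|S|}$. This norm bounds $|P|$ on profiles. Masking and averaging do not increase it, because $|\beta_T|+N|\chi_T|\le N$.

Set $P_0=P$ and $q_j=\max\{\lambda^{\ell-j},a\}$. For $j=1,\dots,\ell$, write
$$\mathbb E_{T_j}P_{j-1}(\mathsf M_{T_j}\nu)=P_j(\nu)+R_j(\nu),$$
where $P_j$ collects the terms of degree less than $q_j$.

Suppose that $|P_{j-1}|\le2^{j-1}$ on $\mathcal C(B_{\ell-j+1})$. Lemma 6 with $q=q_{j-1}$ gives
$$\|R_j\|_N\le2^{j-1}\sum_{i\ge1}(2/N)^i\le2^{j+1}/N.$$
It also gives $|P_j|\le2^{j-1}(3/2+4/N)\le2^j$ on $\mathcal C(B_{\ell-j})$, so the induction continues.

The fully averaged polynomial is therefore $P_\ell$ plus a polynomial of norm at most $2^{\ell+2}/N\le1$. Since $\deg P_\ell<q_\ell=a$, the claim follows. ∎

### B.3 Proof of Theorem 2

**Tasks.** Write $\Omega=X\times[I]$, $Z=\Omega\times\{\pm1\}$ and $\zeta=1/(4|\Omega|)$. We identify a nonnegative vector $\mu\in\mathbb R^Z$ of total mass at most $1/2$ with a task, by placing mass $\frac12-\mu(\Omega\times\{y\})$ on $(\star_y,y)$. Each of the two labels then has probability $1/2$. Define
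$$u(x,i,y)=\beta_{\mathbf T}(x,y)+\chi_{\mathbf T}(x,y)\,\mathbf 1[\theta(x,i)=y],\qquad\mu_{\mathbf T,\theta}=\zeta u .$$
For each $i$, the map $u(\cdot,i,\cdot)$ is a profile. So $\mu_{\mathbf T,\theta}$ has mass at most $1/4$ on $Z$.

Let $H_\theta$ be the law of $\mu_{\mathbf T,\theta}$ restricted, without normalization, to the event that all $\ell$ tables are tame. By Lemma 5, its mass is at least $1-\ell N^{-10M}$.

**Embeddings.** Let $\varphi_\theta=\phi_\theta/\sqrt{t+3}$, where
$$\phi_\theta(x,i)=\big(r^{-1/2}\mathbf 1_{V(x)},\ e_x,\ e_{(x,i)},\ \theta(x,i),\ 0\big),\qquad\phi_\theta(\star_y)=(0,0,0,0,y).$$
A *witness* for $\mu$ is a vector $w$ with $\|w\|\le2B_\ell\sqrt d$ such that $y\langle w,\phi_\theta(\omega)\rangle\ge1$ on the support of $\mu$ in $Z$.

Given a witness, set its last coordinate to $1$. Use the rows $\pm w/(\sqrt2\|w\|)$ for the labels $\pm1$, and zero rows for any other labels. On the support of the task, every wrong label has a nonpositive score. The correct label has score at least
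$$\big(10(t+3)B_\ell^2d\big)^{-1/2}\ge\lambda^{-(\ell+9)/2}\ge\rho,$$
because $d=t\lambda^{\ell+8}$ and $B_\ell$ is polylogarithmic in $\lambda$. So a task with a witness is $\rho$-separable by $\varphi_\theta$.

For tame tables, put $f=\sum_{j=1}^\ell2B_{\ell-j}f_{T_j}$, so that $\|f\|_\circ\le B_\ell$. Apply the argument for (F2) to $T_\ell,\dots,T_1$ in turn. It shows that $y(f(x)+\theta(x,i))\ge1$ on the support of $\mu_{\mathbf T,\theta}$. Hence $\mu_{\mathbf T,\theta}$ has a witness.

Let $\mathcal U$ be the set of nonnegative vectors of mass at most $1/2$ that have a witness whose fourth block is zero. These tasks are separable by *every* $\varphi_\theta$. The set $\mathcal U$ is a finite union of closed simplices, so it is compact.

**Expansion.** Let $P$ be any polynomial on $\mathbb R^Z$ of degree at most $M$.

Given a profile $\nu$, let each cell $x$ independently pick label $y$ with probability $\nu(x,y)$, and no label otherwise. Let $\xi(x,i,y)$ indicate that $x$ picked $y$. For a multi-index $\alpha\in\mathbb N^Z$ with $|\alpha|\le M$, let $\alpha_x$ be its part in cell $x$. Let $\xi^{[\alpha]}$ be $\xi$ with every cell where $\alpha_x\ne0$ set to zero. Define
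$$P_\alpha(\nu)=\mathbb E\,(\partial^\alpha P)(\zeta\xi^{[\alpha]}).$$
This is a cell polynomial of degree at most $M-|\alpha|$. It does not involve the cells used by $\alpha$.

Draw $\xi$ from the profile $\beta_{\mathbf T}$. For a polynomial $g$ in the coordinates of a single cell $x$, Taylor's formula gives
$$g(\zeta u)=\mathbb E\,g(\zeta\xi)+\sum_{\alpha_x\ne0}\frac{\zeta^{|\alpha_x|}}{\alpha_x!}\big(u^{\alpha_x}-\mathbb E\,\xi^{\alpha_x}\big)\,\partial^{\alpha_x}g(0).$$
Applying this identity in every cell yields
$$P(\mu_{\mathbf T,\theta})=\sum_{|\alpha|\le M}\frac{\zeta^{|\alpha|}}{\alpha!}\,C_\alpha\,P_\alpha(\beta_{\mathbf T}),\qquad C_\alpha=\prod_{x:\alpha_x\ne0}\big(u^{\alpha_x}-\mathbb E\,\xi^{\alpha_x}\big).\tag{3}$$

The factor of cell $x$ in $C_\alpha$ lies in $[-1,1]$, and it depends on the tables only through $V(x)$. If $\alpha_x$ is the unit vector at $(x,i,y)$, the factor equals $\chi_{\mathbf T}(x,y)\mathbf 1[\theta(x,i)=y]$. If $\alpha$ uses both labels of one input $(x,i)$, then $C_\alpha=0$, and we discard such $\alpha$.

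Finally, $C_\alpha$ depends on $\theta$ only through its restriction $\tau$ to the inputs used by $\alpha$. There are at most $2^{|\alpha|}$ such restrictions. Therefore
$$\int P\,dH_\theta=\sum_{\alpha,\tau}\mathbf 1[\theta\text{ extends }\tau]\,\Delta_{\alpha,\tau}(P),$$
where
$$\Delta_{\alpha,\tau}(P)=\frac{\zeta^{|\alpha|}}{\alpha!}\,\mathbb E_{\mathbf T}\big[\mathbf 1_{\rm tame}\,C_\alpha(\mathbf T,\tau)\,P_\alpha(\beta_{\mathbf T})\big].\tag{4}$$
The term $\alpha=0$ does not depend on $\theta$.

**Bounding one term.** Assume $\|P\|_{\mathcal U}\le1$. We first show that
$$|P_\alpha|\le\Gamma^{|\alpha|}\quad\text{on }\mathcal C(B_\ell).\tag{5}$$
Let $\nu\in\mathcal C(B_\ell)$ have score $f$, and fix a realization of $\xi$. Add to $\zeta\xi^{[\alpha]}$ any masses in $[0,1/(4M)]$ at the coordinates used by $\alpha$. The resulting vector has mass at most $1/2$. It has a witness: represent $f$ in the first two blocks, and correct the at most $M$ added inputs in the third. This witness has norm at most $B_\ell\sqrt d+(B_\ell+1)\sqrt M\le2B_\ell\sqrt d$.

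So $|P|\le1$ on this whole box of vectors. Applying Markov's inequality $|\alpha|$ times, with a factor $2M^2\cdot4M=\Gamma$ each time, proves (5).

Now let $\alpha\ne0$. Let $S$ be the signed set given by the cells with $|\alpha_x|=1$, and let $A$ be the set of cells with $|\alpha_x|\ge2$. For tame tables, $\beta_{\mathbf T}\in\mathcal C(B_\ell)$ by (F2). So the expectation in (4) always has modulus at most $\Gamma^{|\alpha|}$.

When $|S|\ge|A|$, it has modulus at most $2N^{-|S|}\Gamma^{|\alpha|}$. To see this, first drop the indicator of tameness. By (2) and (5), this changes the expectation by at most $\ell N^{-8M}\Gamma^{|\alpha|}\le N^{-|S|}\Gamma^{|\alpha|}$. Next condition on the tables on $V(A)$, which fixes the factors of the cells in $A$. It remains to bound
$$\mathbb E_{\mathbf T}\big[\chi_{\mathbf T}^S\,P_\alpha(\beta_{\mathbf T})\big].$$
This is the coefficient of $\nu^S$ obtained by masking and averaging the cell polynomial $\nu^SP_\alpha(\nu)$. That polynomial avoids $A$, has degree at most $M$, and is bounded by $\Gamma^{|\alpha|}$ on $\mathcal C(B_\ell)$. Lemma 7 with $a=|S|$ bounds the coefficient by $N^{-|S|}\Gamma^{|\alpha|}$.

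**Summing the terms.** A cell has $2I$ coordinates, so
$$\sum_{|\alpha_x|=j}\frac{(2\zeta\Gamma)^j}{\alpha_x!}=\frac{(\Gamma/N)^j}{j!}.$$
This equals $\Gamma/N$ for $j=1$, and its sum over $j\ge2$ is at most $(\Gamma/N)^2$. Since $N\ge\Gamma^5$, the sum of $(2\zeta\Gamma)^{|\alpha|}/\alpha!$ over all $\alpha$ with $|S|=s$ and $|A|=a$ is at most
$$\Gamma^s(\Gamma^2/N)^a\le\Gamma^{s-3a}.$$
If $a>s$, this is at most $\Gamma^{-s-a}$. If $s\ge a$, the additional factor $2N^{-s}$ again gives at most $\Gamma^{-s-a}$. So the norms of the functionals $\Delta_{\alpha,\tau}$ with $\alpha\ne0$ sum to at most $(1-1/\Gamma)^{-2}-1\le3/\Gamma$.

**Conclusion.** Lemma 2 gives measures $F_\theta\le\bar F$ on $\mathcal U$ with $\bar F(\mathcal U)\le M^{-3}$. Taking $P=1$ shows that the mass of $H_\theta+F_\theta$ does not depend on $\theta$. This mass lies in $[1/2,3/2]$. Let $\mathcal E_\theta$ be the normalization of $H_\theta+F_\theta$.

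Property (a) holds because all these tasks have witnesses. Property (b) holds because the probability of any given $M$-sample is a polynomial of degree at most $M$ in $\mu\in\mathbb R^Z$.

For (c), let $O$ be empty if the task comes from $F_\theta$. Otherwise, let $O$ consist of the inputs $(x,i)$ for which $V(x)$ meets none of the $2\ell$ subsets in $\mathbf T$. On these inputs, $u(x,i,y)=2^{-\ell}\mathbf 1[\theta(x,i)=y]$. A given cell has this property with probability $4^{-t\ell}=\pi_\ell$. Hence
$$\mathbb E|O|\ge\tfrac23\big(\pi_\ell-\ell N^{-10M}\big)|\Omega|\ge\pi_\ell|\Omega|/3.\qquad∎$$

## C Lower Bound for All Learners

*Proof of Theorem 1.* Take $\ell=\lceil20/\delta\rceil$ and $\lambda=\lfloor\rho^{-2/(\ell+9)}\rfloor$. For small $\rho$ we have $M\ge J_\delta$ and $N\le\rho^{-32}\le v$. Apply Theorem 2 with $|\Omega|=N\lfloor v/N\rfloor\in[v/2,v]$. Let $\mathcal D=\{\varphi_\theta\}$, and let $\theta$ be uniform.

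We dilute the environments by replacing each vector $\mu\in\mathbb R^Z$ by $\eta\mu$. The same heads still separate the tasks. For part 1, take $\eta=1$. For part 2, take
$$\eta=\min\Big\{1,\ \frac{J_\delta}{2em}\Big(\frac vn\Big)^{1/J_\delta}\Big\}.$$
A diluted example comes from the original task with probability $\eta$. Otherwise it is $(\star_y,y)$ with $y$ uniform.

*Information in the training data.* Reveal which examples of each training sample come from the original task. Their number $b$ has law $\operatorname{Bin}(m,\eta)$. If $b<J_\delta$, they carry no information about $\theta$, by Theorem 2(b).

For larger $b$, let $\bar\mu$ put mass $\zeta$ on each point of $Z$ and mass $1/2$ on each $(\star_y,y)$. It has total mass $3/2$ and dominates every task $\mu_{\mathbf T,\theta}$, diluted or not. So $\mathcal E_\theta^{(b)}$ is dominated by $2(\bar\mu^b+\int\mu^b\,d\bar F)$, whose mass is at most $2((3/2)^b+1)\le e^{2b}$. By Lemma 3(a), the information is at most $2b$.

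One training sample therefore carries information at most
$$2\,\mathbb E\big[b\,\mathbf 1_{b\ge J_\delta}\big]\le2J_\delta\,\mathbb E\binom b{J_\delta}\le2J_\delta\Big(\frac{em\eta}{J_\delta}\Big)^{J_\delta}.$$
In part 1 it carries none.

*Information in the new task.* Condition on the new task coming from $H_\theta$, and on its tables. These are independent of $\theta$ and of the training data. By Lemma 3(a), its $m'$-sample carries information at most $m'\ln(3/2)$.

The samples are conditionally independent given $\theta$, so information is subadditive. In both parts, for small $\rho$, the total is at most
$$m'+2J_\delta2^{-J_\delta}v\le v\big(\rho^{32}+2J_\delta2^{-J_\delta}\big)\le\pi_\ell|\Omega|/12 .$$

*The risk.* Lemma 3(b) and Theorem 2(c) show that the risk, averaged over $\theta$, is at least
$$\eta\zeta2^{-\ell}\Big(\frac{\pi_\ell|\Omega|}{12}-\frac{\pi_\ell|\Omega|}{24}\Big)=\frac{\eta\,2^{-\ell}\pi_\ell}{96}.$$
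Both parts follow with $c_\delta=2^{-\ell}\pi_\ell/(192e)$. ∎

The tasks from $H_\theta$ have probability at least $1-2M^{-3}\ge1-\rho$. They give mass at most $\zeta$ to each input in $\Omega$, and at most $1/2$ to each $\star_y$. These bounds sum to $5/4$, which proves the density claim in Section 3.

*Proof of Corollary 1.* In the construction for margin $\rho_0$, every task has a unit vector $w$ with $y\langle w,\varphi_\theta(x)\rangle\ge\rho_0$ on its support.

(a) Choose $b$ with $(1-c_{\delta/2})^b\le\delta$. Put $k=2^b$ and $\rho_0=b2^{b/2}\rho$. Take $b$ independent copies of the construction for $\delta/2$ and $\rho_0$. Let a task be the product of one task from each copy, with labels in $\{\pm1\}^b$.

Use the embedding $b^{-1/2}(\varphi_{\theta_j}(x_j))_{j\le b}$, and for label $y$ use the row $(b2^b)^{-1/2}(y_jw_j)_{j\le b}$. This head has Frobenius norm $1$ and margin at least $\rho$.

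For small $\rho$ we have $\rho^{-2+\delta}<\rho_0^{-2+\delta/2}$, so the training data are independent of all $\theta_j$. Under the uniform prior, the $b$ coordinates of the new task's data are independent. The Bayes accuracy is therefore the product of the $b$ coordinate accuracies, and this is at most $\delta$.

(b) Take $k/2$ independent copies with disjoint inputs, disjoint pairs of labels and orthogonal feature spaces. Let a task be the uniform mixture of one task from each copy. The rows $\pm w_j$ have norm $1$ and give margin at least $\rho$.

Within one copy, an episode is a $2s$-sample conditioned on its label sequence. That sequence has probability $4^{-s}$ under every task. So the law of an episode does not depend on any $\theta_j$. Even if the learner receives $m'$ new examples from each copy, the proof of Theorem 1 gives error at least $c_\delta$ on each. ∎

## D Matching Transfer Bound

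*Proof of Theorem 3.* Let $g(u)=\Pr[\operatorname{Bin}(m,u)\ge J]$. We first show that
$$u\le\frac{4J}m\,g(u)^{1/J}+2g(u)\qquad(0\le u\le1).\tag{6}$$
If $mu\ge J$, then $g(u)\ge1/2$, because $J$ is a median of $\operatorname{Bin}(m,J/m)$. Otherwise, form $J$ disjoint blocks of $\lfloor m/J\rfloor\ge m/(2J)$ trials. Each block contains a success with probability at least $mu/(4J)$. So $g(u)\ge(mu/(4J))^J$, and (6) follows.

*Some iterate is good.* Fix a task $\mu$, and let $p_\mu$ be the probability that its $m$-sample is not $\rho$-separable. Run the perceptron on an infinite stream from $\mu$. Let $e_j$ be the mistake probability of $W_j$, and let $e_{\min}=\min_{j<J}e_j$. If the updates stop earlier, set $e_{\min}=0$.

Given the sequence of iterates, the waiting times between mistakes are independent geometric variables with parameters $e_j$. If $J$ mistakes occur among the first $m$ examples, those examples are not $\rho$-separable. Hence $p_\mu\ge\mathbb E\,g(e_{\min})$. By (6) and Jensen's inequality,
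$$\mathbb E\,e_{\min}\le\frac{4J}m\,p_\mu^{1/J}+2p_\mu .$$

*A good iterate is reached.* Let $s=\lceil m'/2\rceil$, and let $e^*$ be the least error among the retained iterates. Suppose $e^*>\max\{u,e_{\min}\}$. Then fewer than $J$ mistakes occurred in $s$ rounds, although each round had mistake probability above $u$. This has probability at most $\Pr[\operatorname{Bin}(s,u)<J]$. Integrating over $u\in[0,1]$ gives
$$\mathbb E\,e^*\le\mathbb E\,e_{\min}+J/(s+1).$$

*A good iterate is selected.* Condition on the retained iterates. Let $Y_j$ count the mistakes of $W_j$ on the remaining $s'\ge m'/3$ examples. Since $\mathbb E\,2^{-Y_j}\le\exp(-s'e_j/2)$, we have
$$\mathbb E\max_j\,(s'e_j/2-Y_j\ln2)\le\ln J .$$
The selected iterate minimizes $Y_j$, so its expected error is at most $2e^*+2(\ln J)/s'$.

Combine the three estimates, use $\ln J\le J/2$, and average over $\mu$ by Jensen's inequality. This proves the first claim.

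For the second claim, choose any $\hat\varphi\in\mathcal D$ that $\rho$-separates all training samples. Then $\Pr[p(\hat\varphi)>u]\le2^ve^{-nu}$. So $\mathbb E\,p(\hat\varphi)\le(v\ln2+1)/n\le v/n$. Apply Jensen's inequality once more. ∎

## E Two-Example Transfer Bound

*Proof of Theorem 4.* Let $\mu_X$ be the common input distribution, and let $\varphi$ be the separating embedding. A separable task has deterministic labels. So it is described by a function $f:\mathcal X\to\mathcal Y$, and we let $W_f$ be its separating head of least norm.

We write $\mathbf f(x)\in\mathbb R^k$ for the one-hot encoding of $f(x)$, and similarly for other classifiers. Norms of functions are taken in $L^2(\mu_X)$ or $L^2(\mu_X^2)$. Ties are broken toward the smallest label. Put
$$q=\lceil64/(\rho\epsilon)^2\rceil,\qquad b=q^2,\qquad K_f(x,x')=\mathbf 1[f(x)=f(x')],\qquad K=\mathbb E_fK_f .$$

**Step 1: the meta-learner.** Take one input from each of $n_1=2Jb$ training tasks, and call these inputs *anchors*. Let $\mathcal G$ be the set of classifiers $x\mapsto\arg\max W\varphi'(x)$, where $\varphi'\in\mathcal D$ and $W$ is a sum of $J$ terms $(e_y-e_{y'})\otimes\varphi'(x_j)$. Here $x_j$ is an anchor and $y=y'$ is allowed. Then
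$$\ln|\mathcal G|\le L:=v\ln2+J\ln(k^2n_1).$$

For any task $f$, the perceptron makes fewer than $J$ mistakes on the anchors labelled by $f$. All its iterates define members of $\mathcal G$. The expected number of mistakes bounds the sum of their expected errors over the $n_1$ rounds. Hence
$$\mathbb E\min_{g\in\mathcal G}\mu_X(g\ne f)\le J/n_1=1/(2b).$$

Use $n_2=\lceil b^3L\rceil$ further training tasks, each of which gives a pair $(x,y),(x',y')$. Choose $g_1,\dots,g_b\in\mathcal G$ so that $\hat K=\frac1b\sum_iK_{g_i}$ has the least empirical squared error in predicting $\mathbf 1[y=y']$.

Because the input distribution is shared, $(x,x')$ is independent of the task. So the regression function is $K$. The loss lies in $[0,1]$, so the expected excess loss over the best candidate is at most $\sqrt{bL/(2n_2)}\le1/b$.

To bound the loss of the best candidate, draw $b$ independent tasks. The average of their kernels has expected squared distance at most $1/(4b)$ from $K$. Replace each task by its closest member of $\mathcal G$. Since $\|K_g-K_f\|^2\le2\mu_X(g\ne f)$, this moves the average by an expected squared distance of at most $1/b$. Thus $\tau=\|\hat K-K\|$ satisfies
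$$\mathbb E\,\tau^2\le2\Big(\frac1{4b}+\frac1b\Big)+\frac1b\le\frac4b,\qquad\text{so}\qquad\mathbb E\,\tau\le\frac2q .$$
The meta-learner outputs the frozen features $\psi=(\mathbf g_1,\dots,\mathbf g_b):\mathcal X\to\mathbb R^{kb}$.

**Step 2: what the features retain.** Fix $\psi$. Let $\Pi$ be the orthogonal projection of $L^2(\mu_X)$ onto the span of its coordinates. We apply $\Pi$ coordinatewise to vector-valued functions. For a unit function $h$ orthogonal to that span,
$$\mathbb E_f\big\|\mathbb E_x\,h(x)\mathbf f(x)\big\|^2=\mathbb E_{x,x'}\big[h(x)h(x')(K-\hat K)(x,x')\big]\le\tau .$$

Let $c(x)=\mathbb E_fW_f^*\mathbf f(x)\in\mathcal H$, where $W_f^*$ is the adjoint. Let $c_j$ be the coordinates of $c$ in an orthonormal basis $(u_j)$ of $\mathcal H$. The Cauchy–Schwarz inequality gives $\langle h,c_j\rangle^2\le\tau\,\mathbb E_f\|W_fu_j\|^2$. Maximize over $h$, sum over $j$, and use $\|W_f\|_F\le1$. We obtain
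$$\|c-\Pi c\|^2\le\tau .\tag{7}$$

**Step 3: a perceptron across tasks.** This step is used only in the analysis. Draw independent tasks $f_1,\dots,f_q$ with heads $W_1,\dots,W_q$. Define $z_i:\mathcal X\to\mathcal H$ and classifiers $h_i$ by
$$z_1=0,\qquad h_i(x)=\arg\max W_iz_i(x),\qquad z_{i+1}=z_i+W_i^*(\Pi\mathbf f_i-\mathbf h_i).$$
Put $D_i=\mathbb E\|z_i-\sqrt q\,\varphi\|^2$ and $e_i=\mathbb E\,\mu_X(h_i\ne f_i)$. Then $D_1\le q$. Expanding $D_{i+1}$ produces three new terms.

* The squared norm of the increment is at most $4$.
* By the definition of $h_i$ and the margin condition,
$$2\big\langle\mathbf f_i-\mathbf h_i,\ W_i(z_i-\sqrt q\,\varphi)\big\rangle\le-2\sqrt q\,\rho\,\mu_X(h_i\ne f_i).$$
* Since $z_i$ is independent of $f_i$, (7) gives
$$2\,\mathbb E\big\langle W_i^*(\Pi\mathbf f_i-\mathbf f_i),\ z_i-\sqrt q\,\varphi\big\rangle=2\,\mathbb E\big\langle\Pi c-c,\ z_i-\sqrt q\,\varphi\big\rangle\le2\sqrt{\tau D_i}\le\frac{D_i}q+q\tau .$$

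With $e_{\min}=\min_ie_i$, we therefore have
$$D_{i+1}\le(1+1/q)D_i+q\tau+4-2\sqrt q\,\rho\,e_{\min}.$$
Iterate this $q$ times, and put $G=(1+1/q)^q\ge2$. Then
$$0\le Gq+q(G-1)\big(q\tau+4-2\sqrt q\,\rho\,e_{\min}\big),\qquad\text{so}\qquad e_{\min}\le\frac{q\tau+6}{2\rho\sqrt q}.$$
Averaged over the training data, $e_{\min}$ is at most $4/(\rho\sqrt q)\le\epsilon/2$.

**Step 4: the base-learner.** Let $\mathcal N$ be the class of feed-forward networks with $q$ units of the following kind. Each unit outputs the one-hot argmax of $k$ linear functions of $\psi(x)$ and of the outputs of earlier units. The last unit gives the prediction.

We have
$$W_iz_i=\sum_{j<i}W_iW_j^*(\Pi\mathbf f_j-\mathbf h_j),$$
and each $\Pi\mathbf f_j$ is linear in $\psi$. So every $h_i$ belongs to $\mathcal N$. By Step 3, the best member of $\mathcal N$ for a new task has expected error at most $\epsilon/2$.

The base-learner minimizes the empirical error over $\mathcal N$. A unit is determined by $\binom k2$ linear threshold tests in dimension at most $2kb$. By Sauer's lemma, $\mathcal N$ induces at most $(m'+1)^{k^3q^3}$ labellings of $m'$ points. The Vapnik–Chervonenkis bound then gives expected excess error
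$$O\Big(\sqrt{k^3q^3\ln(m'+1)/m'}\Big).$$
This is at most $\epsilon/2$ for $m'=\tilde O(k^3q^3/\epsilon^2)$. Substituting the value of $q$ here and in $n=n_1+n_2$ completes the proof. ∎
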